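\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Ubar}{\bar{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the stabilization of a chain of 3 hyperbolic PDEs with 2 inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Auriol and Brivadis showed that a chain of three $2\times2$ linear hyperbolic systems can be exponentially stabilized by two inputs placed at its junctions, under three assumptions: the chain without in-domain couplings is exponentially stable, the boundary coefficients are nonzero, and three entire functions attached to an Integral Difference Equation (IDE) have no common zero. This paper gives a short proof of their theorem. A Gronwall estimate along characteristics shows that only finitely many modes are unstable, a dimension count shows that the inputs control these modes, and pole placement concludes. Backstepping enters only through the definition of the three functions, and no Fredholm equation or corona problem is solved. The feedback is static and bounded on $L^2$, and common zeros need only be excluded from the closed right half-plane. We also show that the example given by these authors, in which the last assumption fails, cannot be stabilized by any control law.
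\end{abstract}

\section{Introduction}

Canals, transmission lines and roads are commonly modeled by hyperbolic Partial Differential Equations (PDEs) connected through their boundaries~\cite{BC}. Such networks usually have fewer actuators than boundary conditions, and whether they can be stabilized depends on where the actuators are.

For chains actuated at one end, backstepping controllers are available~\cite{AuriolChain}. A chain of three subsystems was then stabilized with one input at a junction in~\cite{BAB1}, and with two inputs in~\cite{BAB}, under spectral assumptions. The main result of the latter paper, \cite[Theorem~5]{BAB}, is our subject. Its proof maps the PDE to an IDE by backstepping and invokes a theorem that transfers stability from the IDE back to the PDE. It then removes one input by a lemma on zeros of holomorphic functions, and obtains the remaining gains from an extension of the Fredholm equation method of~\cite{AuriolLCSS}.

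The same authors have since replaced the Fredholm equations by Carleson's corona theorem~\cite{Corona}. In~\cite{Networks} they treat general balance laws and networks, under a Fattorini--Hautus condition and the stability of the system without in-domain couplings. That proof still goes through backstepping, an IDE, a reduction to one input and a corona problem, and it produces a controller with an infinite-dimensional internal state.

An older method is to split off finitely many unstable modes and move them by pole placement; see Triggiani~\cite{Triggiani} and~\cite[Chapter~5]{CZ}. Dus, Ferrante and Prieur~\cite{DFP} applied it to transport equations with boundary and in-domain couplings, and theirs is the earlier work closest in method to ours. The splitting is possible because in-domain couplings between components of different speeds perturb the semigroup compactly. This fact is due to Neves, Ribeiro and Lopes~\cite{NRL}. It was combined with the Fattorini--Hautus test, for controllability questions, by Hu and Olive~\cite{HO}.

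In this paper, we prove \cite[Theorem~5]{BAB} by the older method, under the original assumptions (Assumptions~\ref{as:stab}, \ref{as:nonzero} and~\ref{as:spec} below). Neither the method nor the compactness property is new. Our contribution consists of two elementary arguments that make the proof short and complete. The first obtains compactness from an $L^2\to L^\infty$ bound, proved by Gronwall's inequality. The second counts exponential solutions, and so turns the spectral assumption of~\cite{BAB} into the Hautus test for the unstable modes. The three configurations of the theorem receive the same controller design. From~\cite{BAB} we take only the construction of the functions that appear in the hypothesis. The other ingredients are textbook facts: basic semigroup theory, the Riesz--Schauder theory of compact operators, and the finite-dimensional Hautus lemma.

Section~\ref{sec:problem} describes the system and the structural assumptions. Section~\ref{sec:design} constructs the feedback and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:example} revisits the example of~\cite{BAB}. Two lemmas are proved in the appendices.

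\section{Problem Formulation}\label{sec:problem}

For $i\in\{1,2,3\}$, $t\geq0$ and $x\in[0,1]$, consider
\begin{equation}\label{eq:pde}
\begin{aligned}
&\partial_t u_i+\lambda_i\partial_x u_i=\sigma_i^+(x)v_i,\qquad
 \partial_t v_i-\mu_i\partial_x v_i=\sigma_i^-(x)u_i,\\
&u_i(t,0)=\delta_{i,2}\Ubar_4(t)+\delta_{i,3}\Ubar_3(t)+q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\
&v_i(t,1)=\delta_{i,1}\Ubar_1(t)+\delta_{i,2}\Ubar_2(t)+\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0).
\end{aligned}
\end{equation}
Here $\lambda_i,\mu_i>0$, the functions $\sigma_i^\pm$ are real and continuous, $\delta_{i,j}$ is the Kronecker symbol, and the $q_{ij},\rho_{ij}$ are real constants with $q_{10}=\rho_{34}=0$.

\subsection{Two-input configurations}

In \emph{configuration} $(\Ubar_i,\Ubar_j)$, the control is $U=(\Ubar_i,\Ubar_j)^\top$ and the other two inputs are zero. As in~\cite{BAB}, we consider $(\Ubar_1,\Ubar_4)$, $(\Ubar_1,\Ubar_3)$, $(\Ubar_4,\Ubar_3)$ and $(\Ubar_4,\Ubar_2)$.

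One notation covers them all. Let $X=L^2((0,1),\C^6)$, with norm $\|\cdot\|$, and $W=H^1((0,1),\C^6)$. We call an operator \emph{real} if it commutes with complex conjugation. Set $w=(u_1,v_1,u_2,v_2,u_3,v_3)^\top$. Collect the values $u_i(0),v_i(1)$ in $w_{\rm in}\in\C^6$, and the values $u_i(1),v_i(0)$ in $w_{\rm out}\in\C^6$. Then~\eqref{eq:pde} reads
\begin{equation}\label{eq:abs}
\dot w=Lw:=-\Lambda\partial_xw+\Sigma w,\qquad \Gamma w:=w_{\rm in}-Qw_{\rm out}=BU.
\end{equation}
The matrix $\Lambda$ is $\operatorname{diag}(\lambda_1,-\mu_1,\dots,\lambda_3,-\mu_3)$, the matrix $\Sigma(x)$ contains the $\sigma_i^\pm(x)$, and $Q$ contains the $q_{ij},\rho_{ij}$. The matrix $B\in\R^{6\times2}$ consists of two distinct columns of the identity. A \emph{solution} is a function $w\in C^1([0,\infty),X)\cap C^0([0,\infty),W)$ that satisfies~\eqref{eq:abs}.

The restriction $A$ of $L$ to $D(A)=\ker\Gamma\subset W$ generates a strongly continuous semigroup $S(t)$ on $X$; see \cite[Appendix~A]{BC}. We write $S_0(t)$ for the semigroup obtained when $\Sigma=0$. Let $D:\C^2\to W$ send $U$ to the affine function with $w_{\rm in}=BU$ and $w_{\rm out}=0$, so that $\Gamma D=B$. For $U$ of class $C^1$, the usual substitution $y=w-DU$ turns~\eqref{eq:abs} into
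\begin{equation}\label{eq:lift}
\dot y=Ay+LDU-D\dot U.
\end{equation}
Hence, if $U$ is smooth and $w_0\in W$ satisfies $\Gamma w_0=BU(0)$, there is a unique solution with $w(0)=w_0$, and $y$ is given by Duhamel's formula~\cite[Section~4.2]{Pazy}.

We look for a real bounded operator $K:X\to\C^2$. We say that the feedback $U=Kw$ \emph{exponentially stabilizes}~\eqref{eq:pde} if there are $C,\omega>0$ with the following property. For every $w_0\in W$ satisfying the compatibility condition $\Gamma w_0=BKw_0$, the closed loop has a unique solution with $w(0)=w_0$, and
\[
\|w(t)\|\leq Ce^{-\omega t}\|w_0\|,\qquad t\geq0.
\]
Real initial data then give real states and inputs. Below, $C$ denotes constants independent of $t$ and $w_0$.

\subsection{Structural Assumptions}

The following are Assumptions~1 and~2 of~\cite{BAB}.

\begin{assum}\label{as:stab}
The semigroup $S_0(t)$, which describes~\eqref{eq:pde} with $\sigma_i^\pm=0$ and zero inputs, is exponentially stable.
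\end{assum}

\begin{assum}\label{as:nonzero}
The coefficients $q_{ij},\rho_{ij}$ other than $q_{10},\rho_{34}$ are nonzero.
\end{assum}

The spectral assumption needs more notation and is stated in Section~\ref{sec:other}.

\section{Design of a stabilizing control law}\label{sec:design}

We first design the feedback under a condition on the PDE itself, and then check this condition in each configuration.

\subsection{A design common to all configurations}

\begin{lem}\label{lem:split}
Under Assumption~\ref{as:stab}, there exist $\gamma>0$ and a real bounded projection $P$ on $X$ such that $Z:=PX$ is a finite-dimensional subspace of $D(A)$, $P$ commutes with $A$ and with every $S(t)$, and
\[
\|S(t)(I-P)\|\leq Ce^{-\gamma t},\qquad t\geq0.
\]
\end{lem}

The proof is in Appendix~\ref{app:split}. For $s\in\C$, define
\[
E_s=\{(\varphi,U)\in W\times\C^2:\ L\varphi=s\varphi,\ \Gamma\varphi=BU\}.
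\]
Thus $(\varphi,U)\in E_s$ means that $e^{st}\varphi$ is a solution with input $e^{st}U$. Since $L\varphi=s\varphi$ is a linear ODE in $\C^6$, the linear map
\begin{equation}\label{eq:map}
\ker(s-L)\times\C^2\to\C^6,\qquad(\varphi,U)\mapsto\Gamma\varphi-BU,
\end{equation}
is defined on a space of dimension $8$. Its kernel is $E_s$, so it is onto if and only if $\dim E_s\leq2$. This gives a convenient form of the Fattorini--Hautus condition:
\begin{equation}\label{eq:H}
\dim E_s\leq2\quad\text{for all $s\in\C$ with }\re s\geq0.\tag{H}
\end{equation}

\begin{thm}\label{thm:H}
Under Assumption~\ref{as:stab} and Condition~\eqref{eq:H}, there is a real bounded operator $K:X\to\C^2$ such that $U=Kw$ exponentially stabilizes~\eqref{eq:pde}.
\end{thm}

\begin{proof}
\emph{Step 1: the unstable modes obey an ODE.}
Take $P$, $Z$ and $\gamma$ from Lemma~\ref{lem:split}, and define the real operators $A_Z=A|_Z$ and $B_Z=PLD-A_ZPD$. If $w\in W$ and $\Gamma w=BU$, then $w-DU\in D(A)$, and so
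\begin{equation}\label{eq:PL}
PLw=PA(w-DU)+PLDU=A_ZPw+B_ZU.
\end{equation}
In particular, along every solution, $z=Pw$ satisfies
\begin{equation}\label{eq:ode}
\dot z=A_Zz+B_ZU.
\end{equation}

\emph{Step 2: this ODE is stabilizable.}
Let $\re s\geq0$ and $f\in Z$. Choose any solution $w\in W$ of the linear ODE $(s-L)w=f$. By~\eqref{eq:H}, the map~\eqref{eq:map} is onto. After adding an element of $\ker(s-L)$ to $w$, we may therefore assume that $\Gamma w=BU$ for some $U\in\C^2$. Applying $P$ and~\eqref{eq:PL} gives
\[
f=(s-A_Z)Pw-B_ZU.
\]
Hence $[\,s-A_Z,\ B_Z\,]$ has full row rank whenever $\re s\geq0$. The Hautus lemma~\cite{Hautus} states that, for a real finite-dimensional pair with this property, there is a real $K_Z$ such that all eigenvalues of $A_Z+B_ZK_Z$ have negative real part. Set $K=K_ZP$.

\emph{Step 3: the closed loop.}
Let $w_0\in W$ satisfy $\Gamma w_0=BKw_0$, and define
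\[
z(t)=e^{t(A_Z+B_ZK_Z)}Pw_0,\qquad U(t)=K_Zz(t).
\]
The input $U$ is smooth and $\Gamma w_0=BU(0)$. Let $w$ be the solution with this input and $w(0)=w_0$. Both $Pw$ and $z$ solve~\eqref{eq:ode} with the same initial value, so $Pw=z$ and $U=Kw$. Conversely, by~\eqref{eq:ode}, any closed-loop solution starting from $w_0$ has projection $z$, hence input $U$, and so equals $w$. This proves existence and uniqueness.

For some $\omega\in(0,\gamma)$ we have $\|z(t)\|+|U(t)|+|\dot U(t)|\leq Ce^{-\omega t}\|w_0\|$. Duhamel's formula for~\eqref{eq:lift}, with $y(0)=w_0-DKw_0$, and Lemma~\ref{lem:split} give
\[
\|(I-P)y(t)\|\leq Ce^{-\gamma t}\|w_0\|+C\int_0^te^{-\gamma(t-\nu)}e^{-\omega\nu}\|w_0\|\,d\nu\leq Ce^{-\omega t}\|w_0\|.
\]
Since $w=z+(I-P)y+(I-P)DU$, the result follows.
\end{proof}

One may prefer initial data that satisfy the open-loop compatibility condition $\Gamma w_0=0$. In that case, use $U(t)=Kw(t)-e^{-t}Kw_0$, a device borrowed from~\cite{CVKB}. It adds the term $-e^{-t}B_ZKw_0$ to the equation for $z$, and Step~3 is otherwise unchanged.

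\subsection[Configuration (U1,U4)]{Configuration $(\Ubar_1,\Ubar_4)$}

This configuration is not part of \cite[Theorem~5]{BAB}, but it shows how~\eqref{eq:H} is checked. Suppose that an element of $E_s$ has $v_1(0)=u_3(1)=0$. The boundary conditions at the ends of the chain give $u_1(0)=v_3(1)=0$, so the first and third subsystems vanish by uniqueness for ODEs. If $q_{32}\neq0$, the conditions at the second junction give $u_2(1)=v_2(1)=0$. Thus $\varphi=0$, and then $U=0$. An element of $E_s$ is therefore determined by two numbers. Under Assumptions~\ref{as:stab} and~\ref{as:nonzero}, Theorem~\ref{thm:H} applies with no spectral assumption, in agreement with~\cite[Section~3.1]{BAB}.

\subsection{Other configurations}\label{sec:other}

The spectral assumption concerns three entire functions $F_0,F_1,F_2$. To state it, we recall how they are constructed in \cite[Appendices~A and~B]{BAB}. An invertible, time-independent linear change of variables sends $w$ to $(\alpha_i,\beta_i)_{1\leq i\leq3}$, where
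\begin{equation}\label{eq:target}
\begin{aligned}
&\partial_t\alpha_i+\lambda_i\partial_x\alpha_i=\delta_{i,2}\,k^\alpha(x)h(t),\qquad
 \partial_t\beta_i-\mu_i\partial_x\beta_i=\delta_{i,2}\,k^\beta(x)h(t),\\
&\alpha_1(t,0)=q_{11}\beta_1(t,0),\qquad \beta_3(t,1)=\rho_{33}\alpha_3(t,1),\\
&\beta_2(t,1)=\rho_{22}\alpha_2(t,1)+\Ubar_2(t)+\ell(\alpha_3(t),\beta_3(t)).
\end{aligned}
\end{equation}
Here $k^\alpha,k^\beta$ are fixed functions and $\ell$ is a linear functional. In configuration $(\Ubar_4,\Ubar_2)$, $h=\Ubar_2$. In the other two, $\Ubar_2=0$ and $h=v_3(t,0)$, which is a linear functional of $(\alpha_3,\beta_3)$. The remaining boundary values are
\[
\zeta_1=\beta_1(t,1),\qquad\zeta_2=\alpha_2(t,0),\qquad\zeta_3=\alpha_3(t,0).
\]
Along every solution, these signals satisfy IDEs obtained by the method of characteristics. We write each IDE in Laplace form, that is, as the relation it imposes on the amplitudes of signals proportional to $e^{st}$.

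\begin{itemize}
\item In configurations $(\Ubar_1,\Ubar_3)$ and $(\Ubar_4,\Ubar_3)$ there is one IDE, and $F_0,F_1,F_2$ are its coefficients:
\begin{equation}\label{eq:one}
F_0(s)\,\xi=F_1(s)V_1+F_2(s)V_2.
\end{equation}
The triple $(\xi,V_1,V_2)$ is $(\zeta_2,\zeta_1,\zeta_3)$ in the first configuration and $(\zeta_1,\zeta_2,\zeta_3)$ in the second.\footnote{For $(\Ubar_1,\Ubar_3)$, the text of~\cite{BAB} names $\alpha_2(t,1)$ as the state of the IDE, while the displayed delays are those of $\alpha_2(t,0)$. The proof in Appendix~\ref{app:count} covers both choices.}

\item In configuration $(\Ubar_4,\Ubar_2)$, one first substitutes
\begin{equation}\label{eq:subs}
\bar x_3=\zeta_3-m_1(s)\Ubar_2,\qquad\tilde U_4=\zeta_2+m_2(s)\Ubar_2,\qquad U_2=\Ubar_2+\rho_{22}e^{-s/\lambda_2}\tilde U_4,
\end{equation}
for certain entire functions $m_1,m_2$. There are then two IDEs,
\begin{equation}\label{eq:two}
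G_0(s)\zeta_1=G_3(s)\bar x_3+G_4(s)\tilde U_4+G_2(s)U_2,\qquad d(s)\bar x_3=c(s)\tilde U_4,
\end{equation}
with $c(s)=q_{32}e^{-s/\lambda_2}$ and $d(s)=1-q_{33}\rho_{33}e^{-(1/\lambda_3+1/\mu_3)s}$. Multiplying the first by $d$ and eliminating $\bar x_3$ gives an IDE of the form~\eqref{eq:one}, with state $d\zeta_1$ and inputs $\tilde U_4$ and $dU_2$. Up to the order of the inputs,\footnote{The input $dU_2$ is the symbol $\tilde U_2$ in the last display of \cite[Appendix~B]{BAB}, where it is not defined. Keeping $U_2$ as the input would replace $F_2$ by $dG_2$, which only strengthens Assumption~\ref{as:spec}.}
\begin{equation}\label{eq:F}
F_0=G_0,\qquad F_1=cG_3+dG_4,\qquad F_2=G_2.
\end{equation}
\end{itemize}

This construction serves only to give the hypothesis its meaning. We use no formula or estimate for the kernels, and no relation between the stability of the IDEs and that of the PDE. The following is Assumption~4 of~\cite{BAB}.

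\begin{assum}[Spectral Assumption]\label{as:spec}
For all $s\in\C$, $\rank[F_0(s),F_1(s),F_2(s)]=1$.
\end{assum}

\begin{lem}\label{lem:count}
In configurations $(\Ubar_1,\Ubar_3)$, $(\Ubar_4,\Ubar_3)$ and $(\Ubar_4,\Ubar_2)$, under Assumption~\ref{as:nonzero}, we have $\dim E_s\leq2$ at every $s\in\C$ where $F_0,F_1,F_2$ do not all vanish.
\end{lem}

The proof is in Appendix~\ref{app:count}. We can now prove \cite[Theorem~5]{BAB}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:stab}, \ref{as:nonzero} and~\ref{as:spec}, in each of the configurations $(\Ubar_1,\Ubar_3)$, $(\Ubar_4,\Ubar_3)$ and $(\Ubar_4,\Ubar_2)$, system~\eqref{eq:pde} is exponentially stabilized by a static state feedback
\[
U(t)=\int_0^1\kappa(x)\,w(t,x)\,dx,\qquad\kappa\in L^2((0,1),\R^{2\times6}).
\]
It is enough that the rank condition of Assumption~\ref{as:spec} hold for $\re s\geq0$.
\end{thm}

\begin{proof}
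Lemma~\ref{lem:count} gives~\eqref{eq:H}, so Theorem~\ref{thm:H} applies. Every real bounded operator $K:X\to\C^2$ has the stated integral form.
\end{proof}

\section{An example where stabilization is impossible}\label{sec:example}

This section is not needed for Theorem~\ref{thm:main}. It shows that Condition~\eqref{eq:H} cannot be weakened.

\begin{thm}\label{thm:nec}
If $\dim E_s>2$, there is a nonzero bounded linear functional $p$ on $X$ such that $p(w(t))=e^{st}p(w(0))$ along every solution, whatever the input. If moreover $\re s\geq0$, no solution starting outside $\ker p$ tends to zero.
\end{thm}

\begin{proof}
The map~\eqref{eq:map} is not onto, so there is a row vector $\eta\neq0$ with $\eta B=0$ and $\eta\Gamma=0$ on $\ker(s-L)$. For $f\in X$, let $w_f\in W$ be the solution of $(s-L)w_f=f$ that vanishes at $x=0$, and set $p(f)=\eta\Gamma w_f$. Then $p$ is bounded, and $p((s-L)w)=\eta\Gamma w$ for all $w\in W$. As $\Gamma$ is onto, $p\neq0$. Along a solution we have $\eta\Gamma w=\eta BU=0$, and so $\frac{d}{dt}p(w)=p(Lw)=s\,p(w)$.
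\end{proof}

The example of \cite[Section~4]{BAB} is in configuration $(\Ubar_1,\Ubar_3)$. After simplification, its coefficients are
\begin{gather*}
\sigma_1^+=-\lambda_1,\qquad\sigma_2^-=\mu_2/2,\qquad\sigma_3^-=-\mu_3,\qquad\sigma_1^-=\sigma_2^+=\sigma_3^+=0,\\
q_{11}=q_{21}=q_{22}=\rho_{23}=\rho_{33}=1,\qquad\rho_{22}=1/2,\qquad q_{32}=q_{33}=\rho_{11}=\rho_{12}=0.
\end{gather*}
For all $c_1,c_2,c_3\in\C$, the function
\[
\varphi(x)=\big(c_1(1-x),\ c_1,\ c_2,\ c_2(1-x/2),\ c_3,\ c_3x\big)^\top
\]
is a steady state with input $U=(c_1,c_3)^\top$. Hence $\dim E_0\geq3$. By Theorem~\ref{thm:nec}, the system has a conserved quantity that no input affects, so no control design can stabilize it.

\section{Conclusion}

We have proved the two-input stabilization theorem of~\cite{BAB}, under its original assumptions, by one Gronwall estimate, one dimension count and finite-dimensional pole placement. The proof of Theorem~\ref{thm:H} does not depend on the length of the chain. It applies to $N$ subsystems with $k$ boundary inputs, under Assumption~\ref{as:stab} and the condition $\dim E_s\leq k$ for $\re s\geq0$.

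The controller differs from the autoregressive one of~\cite{BAB}. It has no memory and cancels no boundary reflection, but computing it requires the unstable spectral projection $P$. We have not compared the numerical cost or the performance of the two designs.

\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Fix $t_*>0$ smaller than all the crossing times $1/\lambda_i$ and $1/\mu_i$, and set $R=S(t_*)-S_0(t_*)$.

\emph{Step 1: $R$ maps $X$ boundedly into $C^0([0,1],\C^6)$.}
Let $w_0\in D(A)$, which is also the domain of the generator of $S_0$. For $0\leq t\leq t_*$, set $w^0(t)=S_0(t)w_0$ and $r(t)=S(t)w_0-w^0(t)$. These functions are continuous in $(t,x)$, and
\begin{equation}\label{eq:r}
\partial_tr+\Lambda\partial_xr=\Sigma w^0+\Sigma r,\qquad r_{\rm in}=Qr_{\rm out},\qquad r(0)=0.
\end{equation}
The components of $w^0$ are traveling waves,
\[
u_i^0(t,x)=f_i(x-\lambda_it),\qquad v_i^0(t,x)=g_i(x+\mu_it).
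\]
By the choice of $t_*$, the profiles $f_i,g_i$ consist of the initial data and of their reflections, taken once, through $Q$. Their $L^1$ norms are therefore at most $C\|w_0\|$.

The source $\Sigma w^0$ feeds $v_i^0$ into the equation for $u_i$, whose characteristics cross those of $v_i$. Along any segment of a line $x=x_0+\lambda_it$ within $[0,t_*]\times[0,1]$,
\[
\int|\sigma_i^+v_i^0|\,dt\leq C\int\big|g_i\big(x_0+(\lambda_i+\mu_i)t\big)\big|\,dt\leq\frac{C\|g_i\|_{L^1}}{\lambda_i+\mu_i}\leq C\|w_0\|.
\]
The same bound holds for $\sigma_i^-u_i^0$ along the lines $x=x_0-\mu_it$.

Now follow the characteristic of a component of $r$ backward from $(t,x)$. Either it reaches time $0$, where $r=0$, or it reaches the boundary, where $r_{\rm in}=Qr_{\rm out}$. In the second case, the characteristics that carry $r_{\rm out}$ reach time $0$ with no further reflection, again by the choice of $t_*$. Integrating~\eqref{eq:r} along these finitely many segments, we find that $m(t)=\max_x|r(t,x)|$ satisfies
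\[
m(t)\leq C\|w_0\|+C\int_0^tm(\nu)\,d\nu.
\]
Gronwall's inequality gives $\max_x|(Rw_0)(x)|\leq C\|w_0\|$. The claim follows because $D(A)$ is dense in $X$.

\emph{Step 2: compactness.}
Let $\varphi_n\to0$ weakly in $X$. By Step~1, each map $\varphi\mapsto(R\varphi)(x)$ is bounded on $X$, uniformly in $x$. So $R\varphi_n\to0$ pointwise and boundedly, and hence in $X$ by dominated convergence. Thus $R$ is compact, and so is
\[
S(nt_*)-S_0(nt_*)=\sum_{k=0}^{n-1}S(kt_*)\,R\,S_0\big((n-1-k)t_*\big),\qquad n\geq1.
\]

\emph{Step 3: the projection.}
By Assumption~\ref{as:stab}, we can choose $T=nt_*$ with $\|S_0(T)\|<1$. We use the following standard consequence of the Riesz--Schauder theory (see \cite[Sections~IV.1 and~V.3]{EN}): if $M_0$ is bounded and $M-M_0$ is compact, then every spectral value of $M$ of modulus greater than $\|M_0\|$ is an isolated eigenvalue of finite algebraic multiplicity.

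It follows that $S(T)$ has finitely many spectral values of modulus at least $1$, and that the associated Riesz projection $P$ has finite rank. This projection is real, because $S(T)$ is real and the set of these values is invariant under conjugation. It commutes with every $S(t)$, and hence with $A$. The subspace $PD(A)\subset D(A)$ is dense in the finite-dimensional space $Z=PX$, so it equals $Z$. Finally, the restriction of $S(T)$ to $\ker P$ has spectral radius less than $1$, which gives the exponential bound on $S(t)(I-P)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
To $(\varphi,U)\in E_s$, associate the amplitudes $(\zeta_1,\zeta_2,\zeta_3,\Ubar_2)\in\C^4$ of the solution $e^{st}\varphi$. We claim that this linear map is injective. Suppose that the four amplitudes vanish. By~\eqref{eq:target}, the profiles $\alpha_1,\beta_1,\alpha_3,\beta_3$ are multiples of exponentials in $x$, so each is zero as soon as it vanishes at one point. Therefore
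\[
\zeta_1=0\ \Rightarrow\ \beta_1=0\ \Rightarrow\ \alpha_1=0,\qquad\qquad\zeta_3=0\ \Rightarrow\ \alpha_3=0\ \Rightarrow\ \beta_3=0.
\]
Since also $\Ubar_2=0$, we get $h=0$ and $\beta_2(1)=\rho_{22}\alpha_2(1)$. The profiles $\alpha_2,\beta_2$ are then multiples of exponentials too, and $\zeta_2=0$ gives $\alpha_2=0$ and then $\beta_2=0$. (The same follows from $\alpha_2(1)=0$.) Hence $\varphi=0$. Then $BU=\Gamma\varphi=0$ gives $U=0$, which proves the claim.

It remains to find two independent linear relations among the four amplitudes, given that $F_0(s),F_1(s),F_2(s)$ are not all zero.

In configurations $(\Ubar_1,\Ubar_3)$ and $(\Ubar_4,\Ubar_3)$, these are $\Ubar_2=0$ and~\eqref{eq:one}.

In configuration $(\Ubar_4,\Ubar_2)$, the substitution~\eqref{eq:subs} is invertible for every $s$. In the variables $(\zeta_1,\bar x_3,\tilde U_4,U_2)$, the two relations~\eqref{eq:two} have the matrix
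\[
\begin{pmatrix}G_0&-G_3&-G_4&-G_2\\0&d&-c&0\end{pmatrix}.
\]
By~\eqref{eq:F}, the three $2\times2$ minors that contain the third column are $\pm cF_0$, $\pm F_1$ and $\pm cF_2$. Since $q_{32}\neq0$, we have $c(s)\neq0$, so the matrix has rank $2$.

In every case, $\dim E_s\leq4-2=2$.
\end{proof}

\end{document}
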